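# Learning with Noisy Labels beyond the Kernel Regime: Harmless Memorization and a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze gradient flow on a two-layer network of width $m$ and standard scaling, trained on $n$ examples in dimension $d$, a fraction $\gamma$ of which carry random labels. We allow $d\ll n\ll\min(d^2,md)$, a range that includes networks far from their linearization. For every target function, test predictions are distributed like training predictions minus the training residuals accumulated over time, with time measured in an explicit unit $T\asymp n/d$. As a consequence, label noise is memorized at the exact rate $e^{-t/T}$, and a network that has learned the target before time $T$ keeps it while memorizing. For the XOR target, which the linearized network cannot learn here, we compute the limiting trajectory and find a sharp threshold $\gamma^*$. The test output at late times is $(\gamma^*-\gamma)_+$ times the clean label.

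## 1 Introduction

Neural networks can fit random labels [26], yet they tend to fit correct labels earlier [1]. Xu, Qian, Li and Jin [24] asked for a theory of two phenomena. The first is **clean data first**: correct labels are learned before corrupted ones. The second is a **phase transition**: the outcome of long training changes when the noise rate $\gamma$ crosses a threshold. They assume Polyak–Łojasiewicz conditions on the population losses and give only a sufficient condition on $\gamma$. For an actual network, the difficulty is to follow a nonconvex trajectory that keeps reusing its data after training and test errors have separated.

Earlier rigorous work falls into three groups.

- For linear, kernel and nearly linearized models, early learning and memorization are well understood [5, 10, 15, 16, 21].
- Feature learning and memorization have been analyzed together when $d$ is much larger than $n$, so that the training inputs have almost orthogonal noise components [6, 8, 12, 18, 25].
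- Without that restriction, feature learning has been analyzed before memorization begins [9], with fresh samples [11], or at fixed width [20].

Montanari and Urbani [19] ask how feature learning and overfitting can be reconciled when $n\gg d$. They describe the overfitting phase by nonrigorous mean field methods, in a scaling different from ours. Boncoraglio and Zdeborová [5] observe that large networks memorize random labels at no cost in test error. They explain this for kernels and leave learned representations open.

This paper treats learning and memorization together for $n\gg d$, without linearizing the network and without assumptions on the loss landscape. Theorem 1 is an asymptotically exact relation between training and test predictions for an arbitrary target. Theorem 2 shows that memorization preserves a target that has been learned. Theorem 3 solves the XOR problem, including its critical noise rate. To our knowledge, this is the first proof that gradient training with $n\gg d$ learns a target out of reach of its linearization and then overfits benignly.

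Several ideas come from earlier work. The split into a "simple" and a "spiky" part was developed for the linear regime in [3], and our constant $\kappa$ is the self-induced ridge of [21]. Corrections of the training error by past residuals appear for $n\asymp d$ in [4, 13]. Learning through second-order Taylor terms was studied in [2]. Our proofs use the sampling argument of [23] and the leave-one-out and sign-decoupling methods of [7, 17]. A race between memorization and generalization is studied empirically in [22].

## 2 Preliminaries and Notations

**Data.** An input is $x=(z,g)\in\mathbb R^k\times\mathbb R^d$. Here $k\ge0$ is fixed, $z$ has a fixed bounded distribution, and $g\sim N(0,I_d)$ is independent of $z$. The clean label $y^*(x)\in\{\pm1\}$ is an arbitrary measurable function of all of $x$. For a fixed $\gamma\in[0,1]$, the observed label $y$ equals $y^*(x)$ with probability $1-\gamma$ and is otherwise a uniform sign. Put
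$$f^*=\mathbb E[y\mid x]=(1-\gamma)y^*,\qquad \xi=y-f^*,\qquad \nu=\mathbb E\xi^2=\gamma(2-\gamma).$$

We observe $n$ independent examples. We write $\mathbb E_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the sample mean and the associated inner product and norm. The population $L^2$ norm is $\|\cdot\|_P$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|$. Expectations involving a trained network are over a fresh example.

**Training.** Let $m$ be even, with $a_j=1$ for $j\le m/2$ and $a_j=-1$ otherwise. For a matrix $W$ with rows $w_j=(q_j,v_j)\in\mathbb R^k\times\mathbb R^d$, define
$$f_W(x)=\frac1{\sqrt m}\sum_ja_j\sigma(w_j\cdot x),\qquad (J_WU)(x)=\frac1{\sqrt m}\sum_ja_j\sigma'(w_j\cdot x)\,u_j\cdot x .$$
The initial rows $w_j(0)=w_{j+m/2}(0)\sim N(0,I/d)$ are independent for $j\le m/2$, so $f_{W_0}=0$. With $f_t=f_{W_t}$ and $r_t=y-f_t$, gradient flow on $\frac12\|y-f_W\|_n^2$ is $W_t'=J_{W_t}^*r_t$. Adjoints are taken with respect to $\langle\cdot,\cdot\rangle_n$. Since the loss decreases at rate $\|W_t'\|^2$,
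$$\|r_t\|_n\le1,\qquad \int_0^t\|W_s'\|\,ds\le\sqrt t.\tag{1}$$

**Assumption 1.**

(i) $\sigma$ is a fixed non-affine $C^3$ function with bounded $\sigma',\sigma'',\sigma'''$.

(ii) $d\to\infty$, $m\le d^{O(1)}$, and
$$\varepsilon:=\frac dn+\frac n{d^2}+\frac n{md}$$
tends to zero faster than every power of $1/\log d$.

Softplus, GELU and tanh satisfy (i). For $\zeta\sim N(0,1)$, set
$$\mu_1=\mathbb E\sigma'(\zeta),\quad \mu=\mathbb E\sigma''(\zeta),\quad \kappa=\operatorname{Var}\sigma'(\zeta)>0,\quad T=\frac n{\kappa d},\quad\lambda=\frac1T,\quad R=\sqrt T.$$

The notation $\lesssim$ hides constants and $\widetilde O$ hides powers of $\log d$. We write $\mathrm{negl}$ for a *negligible* quantity, meaning one that is $\widetilde O(\varepsilon^c)$ for some constant $c>0$. Negative powers of $m$ and $d$ are negligible. All bounds on random quantities hold with probability tending to one.

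## 3 Main Results

We begin with results for all targets and then locate the phase transition.

### 3.1 Clean labels first, noise afterwards

Define the *corrected predictions* on the training set by
$$\widehat f_t(x_i)=f_t(x_i)-\frac1T\int_0^t\big(y_i-f_s(x_i)\big)\,ds .$$

**Theorem 1.** *Under Assumption 1, fix $K>0$. Let $\psi(a,x,y)$ be nonrandom and 1-Lipschitz in $a$, with $|\psi(0,x,y)|\le1$. Then*
$$\sup_{t\le KT}\Big|\mathbb E\,\psi(f_t(x),x,y)-\mathbb E_n\psi(\widehat f_t(x),x,y)\Big|\le\mathrm{negl}.$$

**Remark.** Whatever features the network learns, it behaves as if each training example had a private output variable that integrates its residual at rate $1/T$. These variables account for the whole generalization gap. For $t=o(T)$ the correction vanishes by (1), so corrupted training examples are treated like unseen ones.

Let $\mathcal E(t)=\|r_t-e^{-t/T}\xi\|_n$.

**Theorem 2.** *Under Assumption 1, fix $K>0$. Uniformly over $0\le s\le t\le KT$:*

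*(a) $\langle\xi,r_t\rangle_n=\nu e^{-t/T}+\mathrm{negl}$, and $\mathcal E(t)^2=\|r_t\|_n^2-\nu e^{-2t/T}+\mathrm{negl}$.*

*(b) $\mathcal E(t)\le\mathcal E(s)+\mathrm{negl}$.*

*(c) $\mathbb E|f_t-f^*|\le(1+K)\,\mathcal E(s)+s/T+\mathrm{negl}$.*

**Remark.** Suppose that $\gamma<1$ and that the mean squared training error reaches the noise level $\nu+o(1)$ at some time $s=o(T)$. Then it follows the curve $\nu e^{-2t/T}$ afterwards, while the clean test misclassification rate stays $o(1)$. By a diagonal argument, $K$ may tend to infinity slowly. Training error and clean test error then vanish together, so the overfitting is benign.

### 3.2 Phase transition in $\gamma$

The next theorem makes no hypothesis on the trajectory.

**Theorem 3.** *Under Assumption 1, let $z$ be uniform on $\{\pm1\}^2$, $y^*=z_1z_2$, $\gamma<1$ and $\mu\ne0$. Suppose that*
$$\frac{\kappa\,d\sqrt m\,\log(2+d^2/m)}{4|\mu|\,n}\longrightarrow\theta\in[0,\infty),$$
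*and put $\gamma^*=1-\theta$. Let $s_*=\log\frac{1-\gamma}{\gamma^*-\gamma}$ if $\gamma<\gamma^*$, and $s_*=\infty$ otherwise. The following limits hold in probability.*

*(a) For $0<K<s_*$,*
$$\sup_{t\le KT}\Big(\mathbb E|f_t|+\|r_t-e^{-t/T}y\|_n\Big)\to0 .$$

*(b) For $s_*<K_0\le K<\infty$,*
$$\sup_{K_0T\le t\le KT}\Big(\mathbb E\big|f_t-(\gamma^*-\gamma)y^*\big|+\|r_t-e^{-t/T}\xi\|_n\Big)\to0 .$$

**Remark.** Softplus and GELU have $\mu>0$. For $n=d^a$ with any $1<a<2$, every value of $\theta$ is attained by a suitable width. There are three phases.

- **Clean data first**, when $s_*<\log(2-\gamma)$. After time $s_*T$, the training margin is asymptotically $1-\gamma e^{-t/T}$ on correct labels and $1-(2-\gamma)e^{-t/T}$ on wrong ones. So the network rejects almost all wrong labels until time $T\log(2-\gamma)$ and then fits them, with no loss of test accuracy. If $\theta=0$, this holds for every $\gamma<1$.
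- **Memorization first**, when $\log(2-\gamma)<s_*<\infty$. Almost all training labels are fitted in sign from the start. The network learns the target abruptly at time $s_*T$.
- **Memorization only**, when $\gamma\ge\gamma^*$. The training residual decays while the test output tends to zero. We make no claim about the sign of this vanishing output.

The learning in (b) is nonlinear. The vector $\mathbb E[y^*\sigma'(w\cdot x)x]$ is Lipschitz in $w$ and vanishes when $q=0$. Hence $|\mathbb E[y^*J_{W_0}U]|\lesssim\|U\|/\sqrt d$. The linearized network also obeys (1), so its correlation with $y^*$ is $O(\sqrt n/d)=o(1)$ up to time $KT$. The true network amplifies its signal weights $q_j$ by a diverging factor of order $(d/\sqrt m)^{1/2}$.

## 4 Proofs

We first record two concentration lemmas and then prove the theorems in order.

### 4.1 Concentration lemmas

**Lemma 1.** *(a) For all unit vectors $v$, sets $S\subset\{1,\dots,n\}$, vectors $e\in\mathbb R^n$, and matrices $W,\bar W$ with $D=W-\bar W$, we have $\mathbb E_n(v\cdot x)^2\lesssim1$ and*
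$$\sum_{i\in S}(v\cdot x_i)^2\lesssim d+|S|\log d,\qquad \mathbb E_n[|e|(v\cdot x)^2]\lesssim\|e\|_n+\lambda\|e\|_\infty,\tag{2}$$
$$\|J_WD-(f_W-f_{\bar W})\|_n^2\lesssim\|D\|^4/m+\lambda\|D\|^2.\tag{3}$$

*(b) Let $\chi$ be a fixed bounded function of $(x,y)$, or an independent random sign. Let $\bar x=(1,x)$ and $l\in\{1,2\}$. Then, in expectation and with probability tending to one,*
$$\sup_{|w|\le d}\big\|(\mathbb E_n-\mathbb E)[\chi\,\sigma^{(l)}(w\cdot x)\bar x\bar x^\top]\big\|_{\rm op}=\widetilde O(\sqrt\lambda).$$

*Proof.* The convex set $\{A\in\mathbb R^n:\mathbb E_nA^4\le C,\ \|A\|_\infty^2\le C\log d\}$ has Gaussian measure at least $1/2$. For a fixed unit $v\in\mathbb R^d$, Gaussian concentration puts $(v\cdot g_i)_i$ within Euclidean distance $C\sqrt d$ of this set, with probability $1-e^{-2d}$. Apply this on a $1/2$-net, then use convexity and the boundedness of $z$. For every unit $v$ we obtain
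$$(v\cdot x_i)_i=A+A',\qquad \mathbb E_nA^4\lesssim1,\quad\|A\|_\infty^2\lesssim\log d,\quad\mathbb E_nA'^2\lesssim\lambda .$$
This gives the first claim and (2).

Applied to each row of $D$, the decomposition gives $|Dx|^2\le B+B'$ on the sample, with $B,B'\ge0$, $\mathbb E_nB^2\lesssim\|D\|^4$ and $\mathbb E_nB'\lesssim\lambda\|D\|^2$. The squared Taylor remainder in (3) is $\lesssim\min(|Dx|^4/m,|Dx|^2)\lesssim B^2/m+B'$.

Part (b) is Bernstein's inequality for subexponential variables, applied on a net of size $e^{O(d\log d)}$ for $w$ and the test direction. ∎

**Lemma 2.** *Fix a family of $\exp(\widetilde O(d))$ functions bounded by 1. Every $G$ in its convex hull satisfies $\|G\|_n=\widetilde O(\|G\|_P+\sqrt\lambda)$.*

*Proof.* Fix a dyadic $a\in[n^{-1/2},1]$ and let $N=\lceil Ca^{-2}\log n\rceil$. Sample $N$ members of the family according to the weights of $G$. By Hoeffding's inequality, some realization of their average $G_N$ is within $a/4$ of $G$ at all sample points and outside a set of probability $1/n$.

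Chernoff's inequality and a union bound give, for all $N$-term averages,
$$\mathbb P_n(|G_N|\ge a/2)\le2\,\mathbb P(|G_N|\ge a/2)+\widetilde O(Nd/n).$$
Thus $a^2\,\mathbb P_n(|G|\ge a)\le32\|G\|_P^2+\widetilde O(\lambda)$. Sum over the dyadic levels. ∎

### 4.2 Proof of Theorem 1

We construct a fixed linear operator $H$ that carries all the memorization, even though $J_W$ changes during training.

Let $m_0=\lceil\varepsilon^{-1/2}n/d\rceil$. Then $m_0/d$, $m_0/m$ and $R^2/m_0$ are $O(\varepsilon^{1/2})$. Split each half of the neurons into blocks $b$ of sizes $m_b\in[m_0,2m_0]$. A subscript $b$ on a matrix selects the rows in that block.

Put $w_j^\circ=(0,v_j(0)/|v_j(0)|)$. We condition on an initialization satisfying the standard bounds
$$\max_j|w_j(0)-w_j^\circ|=\widetilde O(d^{-1/2}),\qquad\max_b\|W_b^\circ\|_{\rm op}\le2 .$$
By (1), up to time $KT$ the flow stays in $\mathcal W=\{W:\|W-W_0\|\le\sqrt KR\}$. Every $W\in\mathcal W$ satisfies
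$$\frac1m\sum_j|w_j-w_j^\circ|^2=\widetilde O(\varepsilon).\tag{4}$$

Let $\Pi_b$ project onto the vectors that have zero $z$-part and are orthogonal to all $w_j^\circ$ with $j\in b$. Define
$$\phi_b(x)=m_b^{-1/2}\big(a_j(\sigma'(w_j^\circ\cdot x)-\mu_1)\big)_{j\in b},\qquad (HU)(x)=\sum_b\sqrt{m_b/m}\;\phi_b(x)^\top U_b\Pi_bx .$$
The Gaussian vector $\Pi_bx$ is independent of $\phi_b(x)$.

**Lemma 3.** *(a) $\|HU\|_P\lesssim\|U\|/\sqrt{m_0}$ for all $U$.*

*(b) $\|HH^*-\lambda I\|_{\rm op}\le\mathrm{negl}\cdot\lambda$.*

*Moreover, for every $\chi\in[-1,1]^n$, the matrix $Z=H^*\chi/\lambda$ has the following properties.*

*(c) $n^{-1}\sum_{i\in S}|Zx_i|^2\le\mathrm{negl}$ whenever $|S|\le d_0:=\lfloor\varepsilon^{1/2}d\rfloor$.*

*(d) There is $Z'$ with $\|Z-Z'\|\le\mathrm{negl}\cdot R$ such that each $Z_b'$ has rows in the range of $\Pi_b$ and $\|Z'_b\|_{\rm op}=\widetilde O(R/\sqrt m)$.*

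*Proof.* The vector $\phi_b$ is centered, bounded and $O(m_0^{-1/2})$-Lipschitz in $g$, with $\mathbb E|\phi_b|^2=\kappa$. It is therefore subgaussian with constant $O(m_0^{-1/2})$. Independence and Cauchy–Schwarz over the blocks give (a). It also follows that the Gram matrices $\Phi_b=(\phi_b(x_i)\cdot\phi_b(x_{i'}))_{i,i'}$ satisfy
$$\|\Phi_b\|_{\rm op}\lesssim n/m_0\lesssim d_0,\qquad(\Phi_b)_{ii}=\kappa+\mathrm{negl}.$$

(b) Let $\Lambda_1,\dots,\Lambda_N$, with $N\le d$, be independent diagonal matrices with standard Gaussian entries. Truncate these entries at $\log d$ and apply the matrix Bernstein inequality. Except with superpolynomially small probability,
$$\Big\|\sum_{l\le N}\Lambda_l\Phi_b\Lambda_l-N\operatorname{diag}\Phi_b\Big\|_{\rm op}=\widetilde O\big(\sqrt{Nd_0}+d_0\big).\tag{5}$$
Given $\Phi_b$, the Gram matrix of the vectors $\phi_b(x_i)\otimes\Pi_bx_i$ is such a sum with $N=d-m_b$. The matrix $nHH^*$ is a convex combination of these Gram matrices, and $n\lambda=\kappa d$. This proves (b).

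(c) We may take $|S|=d_0$. Let $P_S$ project onto the span of $(x_i)_{i\in S}$. By (2), it suffices to show $\|ZP_S\|\le\mathrm{negl}\cdot R$. By (b), the entries of $\chi$ in $S$ contribute $O(R\sqrt{d_0/n})$.

For the other entries, fix $b$ and condition on $(x_i)_{i\in S}$ and on all $\phi_b(x_i)$. Let $P$ project onto the span of $(\Pi_bx_i)_{i\in S}$. Let $A$ have rows $\phi_b(x_i)\otimes Px_i$ for $i\notin S$. By (5) with $N\le d_0$, the median of $\|A\|_{\rm op}$ is $\widetilde O(\sqrt{d_0})$. This norm is $O(1)$-Lipschitz in the Gaussian vectors $Px_i$, so the same bound holds with probability $1-n^{-2d_0}$. After a union bound over $S$ and $b$, these entries contribute $\lambda^{-1}\widetilde O(\sqrt{d_0/n})=\widetilde O(\varepsilon^{1/4}R)$.

(d) Let $\omega$ be a vector of independent signs. Given the $\phi_b(x_i)$, the block $(H^*\omega)_b$ is a Gaussian matrix, and
$$\mathbb E\max_b\|(H^*\omega)_b\|_{\rm op}\lesssim\sqrt{\frac{m_0}m}\cdot\frac1n\cdot\sqrt{\frac n{m_0}}\cdot\sqrt d\lesssim\sqrt{\lambda/m}.$$
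Symmetrization and contraction on the set $\sum_b\|U_b\|_{\rm nuc}\le1$, together with (a), give for all $U$
$$\langle H^*\chi,U\rangle\le\mathbb E_n|HU|\le\frac{C\|U\|}{\sqrt{m_0}}+\widetilde O\big(\sqrt{\lambda/m}\big)\sum_b\|U_b\|_{\rm nuc}.$$
The right side is the support function of the sum of a Frobenius ball and a blockwise operator-norm ball. So $H^*\chi$ lies in that sum. Divide by $\lambda$ and multiply each block on the right by $\Pi_b$. Since $R/\sqrt{m_0}$ is negligible, (d) follows. ∎

The next lemma is the main step. It says that almost the same memorizing direction works at every point of $\mathcal W$.

**Lemma 4.** *For all $W\in\mathcal W$ and $\chi\in[-1,1]^n$, there is $U$ with*
$$\|U-H^*\chi/\lambda\|\le\mathrm{negl}\cdot R,\qquad\|J_WU-\chi\|_n\le\mathrm{negl}.$$

*Proof.* **Construction.** Write $\delta_j=w_j-w_j^\circ$. By (4), only a negligible fraction of neurons have $|\delta_j|>\varepsilon^{1/4}$. Set those rows of $Z'$ to zero, and call the result $U_1$, with rows $u_j$. Every row of $Z'$ has length $\widetilde O(R/\sqrt m)$, so $\|U_1-Z\|\le\mathrm{negl}\cdot R$.

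On the remaining rows put
$$c_j=\frac{u_j\cdot\delta_j}{w_j^\circ\cdot w_j}=\widetilde O(\varepsilon^{1/4}R/\sqrt m),$$
and put $c_j=0$ elsewhere. Let $U_2$ have rows $-c_jw_j^\circ$, and let $U=U_1+U_2$. The first claim holds. Row $j$ of $U$ has zero $z$-part and is orthogonal to $w_j$. Summing squared operator norms over blocks shows that $\|U_1\|_{\rm op}$ and $\|U\|_{\rm op}$ are $\widetilde O(R/\sqrt{m_0})$, hence negligible.

**Population norm.** Given $z$, write $J_WU=g\cdot A(g)$, where $A$ is the $g$-part of $m^{-1/2}U^\top(a_j\sigma'(w_j\cdot x))_j$. The row orthogonality gives $\operatorname{div}A=0$. Gaussian integration by parts then yields
$$\|J_WU\|_P^2=\mathbb E|A|^2+\mathbb E\operatorname{tr}\big((\nabla A)^2\big)\lesssim\|U\|_{\rm op}^2\big(1+\|W\|^2/m\big)\le\mathrm{negl}.$$

Now decompose
$$J_WU=HU_1+\frac{\mu_1}{\sqrt m}\sum_ja_ju_j\cdot x+G,\qquad G=(J_W-J_{W^\circ})U_1+J_WU_2 .$$
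The middle term is $O(\|U_1\|_{\rm op})$ in both norms. By Lemma 3(a,b), $\|HU_1\|_P$ and $\|HU_1-\chi\|_n$ are negligible. Thus $\|G\|_P$ is negligible, and it remains to show the same for $\|G\|_n$.

**Sample norm.** We have
$$G=\frac1{\sqrt m}\sum_ja_j\Big[(\delta_j\cdot x)(u_j\cdot x)\int_0^1\sigma''\big((w_j^\circ+s\delta_j)\cdot x\big)ds-c_j\sigma'(w_j\cdot x)(w_j^\circ\cdot x)\Big].$$
Obtain $\widehat G$ by clipping each linear factor $v\cdot x$ outside the activations at $\pm|v|\log d$. Gaussian tails give $\|G-\widehat G\|_P\le\mathrm{negl}$.

The function $\widehat G$ is a mixture, of total weight $\widetilde O(\varepsilon^{1/4}R)$, of functions bounded by 1 that depend on $O(d)$ bounded parameters. Rounding these parameters to a grid of mesh $d^{-10}$ has a negligible effect in both norms. Lemma 2 therefore gives $\|\widehat G\|_n\le\mathrm{negl}$.

On the sample, no factor $w_j^\circ\cdot x_i$ is clipped. Let $I_j$ be the set of $i$ at which $\delta_j\cdot x_i$ or $u_j\cdot x_i$ is clipped. By (2), $|I_j|\lesssim d/\log^2d$, and so $\sum_{i\in I_j}(u_j\cdot x_i)^2\lesssim d|u_j|^2$. Cauchy–Schwarz gives
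$$|G-\widehat G|^2(x_i)\lesssim\min\Big(1,\frac1m\sum_j(\delta_j\cdot x_i)^2\Big)\sum_{j:\,i\in I_j}(u_j\cdot x_i)^2 .$$

Let $S$ be the set of $i$ at which the first factor exceeds $\varepsilon^{1/4}$. Points outside $S$ contribute $O(\varepsilon^{1/4}R^2d/n)=O(\varepsilon^{1/4})$ to $\|G-\widehat G\|_n^2$. By (2) and (4),
$$\varepsilon^{1/4}|S|\le\widetilde O(\varepsilon)(d+|S|\log d),$$
so $|S|\le d_0$. By (2) and Lemma 3(c), points in $S$ contribute at most a constant times
$$\frac1n\sum_{i\in S}|U_1x_i|^2\lesssim\frac1n\sum_{i\in S}|Zx_i|^2+\lambda\|U_1-Z\|^2\le\mathrm{negl}.\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 4 at $W_t$, with $\chi$ the sign vector of $HW_t'-\lambda r_t$. Since $W_t'=J_{W_t}^*r_t$,
$$\mathbb E_n|HW_t'-\lambda r_t|=\lambda\langle Z-U,W_t'\rangle+\lambda\langle J_{W_t}U-\chi,r_t\rangle_n .$$
Integrating and using (1),
$$\int_0^{KT}\mathbb E_n|HW_t'-\lambda r_t|\,dt\le\mathrm{negl}.\tag{6}$$

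From now on let $U=W-W_0$ and $h_W=f_W-HU$. By (6), $\mathbb E_n|h_{W_t}-\widehat f_t|$ is negligible. By Lemma 3(a), so is $\|h_{W_t}-f_t\|_P$. By symmetrization and contraction, it suffices to place all $h_{W_t}$ in a data-independent class of negligible Rademacher complexity.

Let $\ell$ be the $g$-part of $m^{-1/2}\sum_ja_ju_j$. Then
$$h_W=\int_0^1(J_{W_0+sU}-J_{W^\circ})U\,ds+\langle U,\Xi(x)\rangle+\mu_1\ell\cdot g,$$
where row $j\in b$ of $\Xi(x)$ is
$$a_jm^{-1/2}\big[\mu_1(z,0)+(\sigma'(w_j^\circ\cdot x)-\mu_1)(I-\Pi_b)x\big].$$

By (4) and Lemma 1(b), $\mathbb E\sup_{W\in\mathcal W}\|(J_W-J_{W^\circ})^*\omega\|=\widetilde O(\sqrt{\varepsilon\lambda})$. So the first term has complexity $\widetilde O(\sqrt\varepsilon)$. Since $\mathbb E\|\Xi\|^2\lesssim m_0$, the second has complexity $O(R\sqrt{m_0/n})$, which is negligible. The third has negligible complexity once we restrict to $|\mu_1\ell|\le\mathrm{negl}\cdot R$.

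It remains to check this restriction along the flow. Let $e=(0,\ell/|\ell|)$. Gaussian integration by parts at $w_j^\circ$ and Lemma 1(b) give
$$\mathbb E_n[\sigma'(w\cdot x)xx^\top]e=\mu_1e+O\big(|w-w_j^\circ|+|w_j^\circ\cdot e|\big)+\widetilde O(\sqrt\lambda).$$
Also $m^{-1}\sum_j(w_j^\circ\cdot e)^2\lesssim1/m_0$. Substituting into $f_W=\int_0^1J_{W_0+sU}U\,ds$ gives
$$\langle f_t,e\cdot x\rangle_n=\mu_1|\ell|+\mathrm{negl}\cdot R .$$
The left side is $O(1)$ by (1), and $1/R$ is negligible. ∎

### 4.3 Proof of Theorem 2

(a) Apply Theorem 1 with $\psi=\xi a/2$. On fresh data $\mathbb E[\xi f_t]=0$. Both $\langle\xi,y\rangle_n$ and $\|\xi\|_n^2$ equal $\nu+\mathrm{negl}$. Hence
$$\langle\xi,r_t\rangle_n+\lambda\int_0^t\langle\xi,r_s\rangle_n\,ds=\nu+\mathrm{negl}.$$
Gronwall's inequality gives the first formula. Expanding the square gives the second.

(b) Expanding $\|W_t'-e^{-\lambda t}H^*\xi\|^2\ge0$ gives
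$$\|W_t'\|^2\ge2e^{-\lambda t}\langle\xi,HW_t'\rangle_n-e^{-2\lambda t}\|H^*\xi\|^2 .$$
Integrate, using (6), part (a) and Lemma 3(b):
$$\|r_s\|_n^2-\|r_t\|_n^2=2\int_s^t\|W'\|^2\ge\nu\big(e^{-2\lambda s}-e^{-2\lambda t}\big)-\mathrm{negl}.$$
By (a), this says $\mathcal E(t)^2\le\mathcal E(s)^2+\mathrm{negl}$.

(c) Put $\rho_t=r_t-e^{-\lambda t}\xi$. On the sample we have the exact identity
$$\widehat f_t=f^*-\rho_t-\lambda\int_0^t\rho_s\,ds.\tag{7}$$
Apply Theorem 1 with $\psi=|a-f^*(x)|$, and use (b) together with $\mathcal E(0)\le1$. ∎

### 4.4 Proof of Theorem 3

We compare the flow with a reference trajectory built from one scalar equation and one auxiliary network. Replacing $\sigma$ by $-\sigma$ and exchanging the two halves of the network, we may assume $\mu>0$.

Put $\varrho=\lambda\sqrt m$ and $L=\log(d/\sqrt m)$. The hypothesis gives $\varrho=O(1)$, hence $m\lesssim\varepsilon^2d^2$. It follows that $L\to\infty$, $\varrho L/(2\mu)\to\theta$ and $\varrho\to0$. A dot denotes differentiation in $\tau=t/\sqrt m$. Let $M=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, extended by zero on the $g$-coordinates.

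**Step 1: a scalar equation.** Define $\alpha(0)=0$ and
$$\dot\alpha=\mu c,\qquad c=(1-\gamma)e^{-\lambda t}-\beta,\qquad\beta=\frac{\mu\sqrt m}d\sinh2\alpha,\qquad p=\frac{\sqrt m}de^{2\alpha}.$$
Fix $0<\eta<(1-\gamma)e^{-K}/2$. Constants may depend on $\eta$ unless stated otherwise. Let $t_1$ be the smaller of $KT$ and the first time at which $c=\eta$, and let $\tau_1=t_1/\sqrt m$.

On $[0,t_1]$ we have $0\le\beta\lesssim p\lesssim1$ and $\dot p=2\mu cp\ge2\mu\eta p$. Therefore
$$\tau_1=O(\log d),\qquad\varrho\tau_1\le K,\qquad\int_0^\tau p^a\,d\tau'\lesssim p(\tau)^a\quad\text{for fixed }a>0.\tag{8}$$
Computing $\lambda\int_0^tc\,dt'=\varrho\alpha/\mu$ in two ways gives
$$\lambda\int_0^tc\,dt'=\theta+\frac{\varrho}{2\mu}\log p+o(1)=(1-\gamma)(1-e^{-\lambda t})+o(1).\tag{9}$$

If $K<s_*$, then (9) forces $p\to0$ uniformly, and so $t_1=KT$.

If $K>s_*$, then (9) and $p\lesssim1$ give $\lambda t_1\le s_*+o(1)$. So $c(t_1)=\eta$, $\beta(t_1)\ge\eta$ and $p(t_1)\asymp1$. In this case
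$$\lambda t_1\to s_*,\qquad\lambda\int_0^{t_1}c\,dt\to\theta,\qquad\tau_1\to\infty.\tag{10}$$

Steps 2–4 take place on $[0,t_1]$.

**Step 2: a network that cannot see the signal.** Let $\widetilde V_t$, with rows $\widetilde v_j$, be the flow trained on $(g_i,y_i)$ from the initial rows $v_j(0)$. Call its output $\widetilde f$ and its residual $\widetilde r$. For this network the labels are pure noise. Theorem 2(b), applied with $k=0$ and noise rate 1, gives
$$\widetilde r=e^{-\lambda t}y+\widetilde e,\qquad\|\widetilde e\|_n\le\mathrm{negl}.$$
By Lemma 1, each $\dot{\widetilde v}_j=a_j\mathbb E_n[\widetilde r\sigma'(\widetilde v_j\cdot g)g]$ is negligible. By (8), $\max_j|(0,\widetilde v_j)-w_j^\circ|$ is negligible too.

We claim that $\|\widetilde r\|_\infty<m^{1/3}$. Up to the first time this fails, Lemma 1 and $\lambda m^{1/3}\lesssim m^{-1/6}$ give
$$\sup_{|v|\le d}\|\mathbb E_n[\widetilde r\sigma''(v\cdot g)gg^\top]\|_{\rm op}\le\mathrm{negl}.$$
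Let $V^{(i)}$ be the same flow with the $i$th term removed from the loss. Put $D=V^{(i)}-\widetilde V$, and let $1_i$ be the indicator of example $i$. Then
$$D'=(J_{V^{(i)}}-J_{\widetilde V})^*\widetilde r-J_{V^{(i)}}^*\big[(1-1_i)(f_{V^{(i)}}-\widetilde f)\big]-J_{V^{(i)}}^*[1_i\widetilde r].$$
Take the inner product with $D$. The second term contributes at most the squared remainder in (3). Hence
$$\frac d{d\tau}\|D\|\lesssim\Big(\mathrm{negl}+\frac{\|D\|^2}{\sqrt m}+\varrho\Big)\|D\|+\frac{\sqrt{md}}n|\widetilde r_i| .$$
While $\|D\|^2\le\sqrt m/\log d$, Gronwall's inequality and (8) give
$$\|D\|\lesssim\frac{\sqrt d}n\int_0^t|\widetilde r_i|\,dt'\lesssim\frac{m^{1/3}}{\sqrt d}.$$
Since $m\le d^2$, the condition on $\|D\|$ persists.

The flow $V^{(i)}$ is independent of $g_i$ and obeys (1). By Gaussian concentration, for all $i$,
$$\sup_{t\le t_1}|f_{V^{(i)}_t}(g_i)|\lesssim\int_0^{t_1}|(V^{(i)}_t)'g_i|\,dt=\widetilde O(\sqrt{t_1})=\widetilde O(m^{1/4}).$$
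Also $|\widetilde f(g_i)-f_{V^{(i)}}(g_i)|\lesssim\sqrt d\,\|D\|$. Thus
$$|\widetilde r_i|\le\widetilde O(m^{1/4})+C\lambda\int_0^t|\widetilde r_i|\,dt' .$$
Gronwall's inequality gives $|\widetilde r_i|=\widetilde O(m^{1/4})$, which proves the claim.

**Step 3: the reference trajectory.** Define
$$\bar q_j=e^{a_j\alpha M}q_j(0),\qquad\bar w_j=(\bar q_j,\widetilde v_j),\qquad\bar r=\widetilde r-\beta y^* .$$
Then $\max_j|\bar q_j|=\widetilde O(\sqrt p\,m^{-1/4})$ and $\sum_j|\bar q_j|^2\lesssim p\sqrt m$.

For $w=(0,v)$ we have $\mathbb E[y^*\sigma''(w\cdot x)xx^\top]=\mathbb E[\sigma''(v\cdot g)]\,M$. So Lemma 1 and Step 2 give, for all $j$ and $|w|\le d$,
$$\big\|\mathbb E_n[\bar r\sigma''(w\cdot x)xx^\top]-\mu cM\big\|_{\rm op}\le\mathrm{negl}+C|w-w_j^\circ|.\tag{11}$$

The reference has two defects,
$$\Delta=\sqrt m\,J_{\bar W}^*\bar r-\dot{\bar W},\qquad\Theta=f_{\bar W}-\widetilde f-\beta y^* .$$
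Put $\Gamma=m^{1/4}p^{-1/2}\max_j|\Delta_j|+\|\Theta\|_n^2/p$. We show that
$$\int_0^\tau\Gamma\,d\tau'\lesssim\mathrm{negl}+\sqrt{\varrho\,p(\tau)}\qquad(\tau\le\tau_1).\tag{12}$$

*The defect $\Delta$.* Expanding in $\bar q_j$ and using (11),
$$|\Delta_j|\le\mathrm{negl}\cdot|\bar q_j|+\big|\mathbb E_n[\widetilde r\sigma'(\widetilde v_j\cdot g)z]\big|+\beta\,\big|\mathbb E_n[y^*\sigma'(\widetilde v_j\cdot g)x]\big| .$$
The first term contributes a negligible amount to (12).

For the second term, condition on the initialization and on all $(g_i,y_i,y_i^*)$. Then $\widetilde r$ and $\widetilde V$ are fixed, while $z_i=\pm(1,y_i^*)$ with independent signs. At each time, the maximum of this term over $j$ has mean $\widetilde O(n^{-1/2})$. Since $m^{1/4}p^{-1/2}\le\sqrt d$, its contribution is negligible by Markov's inequality.

For the third term,
$$\max_j\big|\mathbb E_n[y^*\sigma'(\widetilde v_j\cdot g)x]\big|\lesssim\sqrt\lambda.\tag{13}$$
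With $w_j^\circ$ in place of $(0,\widetilde v_j)$, this is the standard bound for a mean of centered subgaussian vectors. By Lemma 1(b), the replacement costs $\mathrm{negl}\cdot\sqrt\lambda$, because $M$ annihilates vectors with zero $z$-part. So the third term contributes $O(\sqrt{\varrho p})$ to $\Gamma$, and (8) applies.

*The defect $\Theta$.* Taylor expansion gives
$$f_{\bar W}-\widetilde f=\frac1{\sqrt m}\sum_ja_j\Big[\sigma'(\widetilde v_j\cdot g)\,\bar q_j\cdot z+\tfrac12\sigma''(\widetilde v_j\cdot g)(\bar q_j\cdot z)^2+O(|\bar q_j|^3)\Big].$$
The $q_j(0)$ are independent of the data and of $\widetilde V$. Given these, the variables $\bar q_j\cdot z$ are centered Gaussians, independent across pairs of neurons, with variance
$$\frac2d\big(\cosh2\alpha+a_jy^*\sinh2\alpha\big)\lesssim\frac p{\sqrt m}.$$
So the linear term, the fluctuation of the quadratic term and the cubic term have second moments $O(p/\sqrt m)$. The conditional mean of the quadratic term is
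$$\frac{\sqrt m}d\cdot\frac1m\sum_j\sigma''(\widetilde v_j\cdot g)\big(a_j\cosh2\alpha+y^*\sinh2\alpha\big).$$
Over either half of the neurons, the average of $\sigma''(w_j^\circ\cdot x)$ has mean $\mu$ and variance $O(1/m_0)$, by the Gaussian Poincaré inequality. With Step 2, the displayed expression is therefore within $\mathrm{negl}\cdot p$ of $\beta y^*$ in $\|\cdot\|_n$. Integration in time and Markov's inequality complete the proof of (12).

**Step 4: comparison.** Now let $D=W-\bar W$ and $F=\bar r-r=f_W-f_{\bar W}+\Theta$. Then $D(0)=0$ and
$$\dot D=\sqrt m\,(J_W-J_{\bar W})^*\bar r-\sqrt m\,J_W^*F+\Delta .$$
By (11), row $j$ of the first term has length at most $(\mu c+\mathrm{negl}+C|D_j|)|D_j|$. Each row of the second term has length $O(\|F\|_n)$. By (3),
$$-\langle F,J_WD\rangle_n\le-\tfrac12\|F\|_n^2+\|\Theta\|_n^2+C\big(\|D\|^4/m+\lambda\|D\|^2\big).$$

Set $X^2=\|D\|^2/(p\sqrt m)$ and $Y=\max_j|D_j|/\sqrt p$. This normalization cancels the growth rate $\mu c$ exactly, since $\dot p=2\mu cp$. While $X,Y\le1$,
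$$\frac d{d\tau}X^2+\frac{\|F\|_n^2}p\lesssim(\mathrm{negl}+\sqrt p+\varrho)X^2+\Gamma,$$
$$\dot Y\lesssim(\mathrm{negl}+\sqrt p)Y+\frac{\|F\|_n}{\sqrt p}+\Gamma .$$
By (8), the coefficients of $X^2$ and $Y$ have bounded integrals. Gronwall's inequality and (12) give
$$X(\tau)^2+\int_0^\tau\frac{\|F\|_n^2}p\,d\tau'\lesssim\mathrm{negl}+\sqrt{\varrho\,p(\tau)} .$$

Apply Cauchy–Schwarz on unit intervals of $\tau$, and sum using the geometric growth of $p$. This gives
$$\int_0^\tau\frac{\|F\|_n}{\sqrt p}\,d\tau'\lesssim\mathrm{negl}+\varrho^{1/4}.$$
Thus $Y=o(1)$ as well, and the bounds $X,Y\le1$ persist up to $t_1$. Writing $\widetilde W=(0,\widetilde V)$, we have proved
$$r_t=e^{-\lambda t}\xi+cy^*+\widetilde e-F,\qquad\int_0^{\tau_1}\|F\|_n^2\,d\tau=o(1),\qquad\|W-\widetilde W\|^2\lesssim p\sqrt m.\tag{14}$$

**Step 5: proof of (a).** Here $t_1=KT$ and $p\to0$ uniformly. By (13) and Lemma 1(a),
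$$|\langle f_t-\widetilde f,y^*\rangle_n|\lesssim\sqrt\lambda\,\|W-\widetilde W\|+\|W-\widetilde W\|^2/\sqrt m\lesssim\sqrt{\varrho p}+p=o(1).$$
So $\langle r_t,y^*\rangle_n=(1-\gamma)e^{-\lambda t}+o(1)$. With Theorem 2(a), this gives $\langle r_t,y\rangle_n=e^{-\lambda t}+o(1)$.

By (14), each $t$ has a time $s\in[\max(0,t-\sqrt m),t]$ with $\|F(s)\|_n=o(1)$; for $t\le\sqrt m$, take $s=0$. The loss is nonincreasing and $\sqrt m=o(T)$, so
$$\|r_t\|_n\le\|r_s\|_n\le e^{-\lambda t}+o(1).$$
Expanding the square shows that $\|r_t-e^{-\lambda t}y\|_n=o(1)$ uniformly. Hence $\|\widehat f_t\|_n=o(1)$, and Theorem 1 gives $\mathbb E|f_t|=o(1)$.

**Step 6: proof of (b).** We have $c(t_1)=\eta$, and $|\dot c|$ is bounded independently of $\eta$. By (14), there is a time $s\in[t_1-\eta\sqrt m,t_1]$ with $\mathcal E(s)\le C_0\eta+o(1)$, where $C_0$ does not depend on $\eta$. Theorem 2(b) extends this bound to all of $[t_1,KT]$.

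On $[0,t_1]$ we have $\rho_t=cy^*+\widetilde e-F$. By (10) and (14), $\lambda\int_0^{t_1}\rho_t\,dt=\theta y^*+o(1)$ in $\|\cdot\|_n$. Identity (7) now gives
$$\sup_{t_1\le t\le KT}\|\widehat f_t-(1-\gamma-\theta)y^*\|_n\le C_0(1+K)\eta+o(1).$$
By (10), $t_1<K_0T$ for large $d$. Apply Theorem 1 with $\psi=|a-(\gamma^*-\gamma)y^*|$, and let $\eta\to0$. ∎

## 5 Conclusions

In the regime studied here, memorization acts on each training example separately, at the rate $\kappa d/n$, whatever features are being learned. It does not damage a target that has already been learned. It does drain the residual that drives feature learning, and for XOR this race produces the sharp threshold $\gamma^*$. The transition thus differs from the one proposed in [24]: above the threshold the test output never grows, instead of first improving and then deteriorating.

The proofs cover gradient flow on the first layer, smooth activations, inputs that are Gaussian outside finitely many coordinates, $n\ll d^2$, and times up to any fixed multiple of $T$. Finite step sizes, deeper networks and the limit $t\to\infty$ at fixed $d$ are not treated.

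## References

[1] D. Arpit et al. A closer look at memorization in deep networks. ICML, 2017.

[2] Y. Bai, J. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. ICLR, 2020.

[3] P. Bartlett, A. Montanari, A. Rakhlin. Deep learning: a statistical viewpoint. Acta Numerica, 2021.

[4] P. Bellec, K. Tan. Uncertainty quantification for iterative algorithms in linear models with application to early stopping. Preprint, 2024.

[5] F. Boncoraglio, L. Zdeborová. When is early stopping beneficial under label noise? A phase diagram for kernel gradient flow. arXiv:2610.33846.

[6] Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. NeurIPS, 2022.

[7] Y. Chen, Y. Chi, J. Fan, C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. Math. Programming, 2019.

[8] S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity. COLT, 2022.

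[9] S. Frei, N. Chatterji, P. Bartlett. Random feature amplification: feature learning and generalization in neural networks. arXiv:2202.07626.

[10] N. Ghosh, S. Mei, B. Yu. The three stages of learning dynamics in high-dimensional kernel methods. ICLR, 2022.

[11] M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity. arXiv:2309.15111.

[12] A. Han et al. On the role of label noise in the feature learning process. ICML, 2025.

[13] Q. Han, M. Imaizumi. Precise gradient descent training dynamics for finite-width multi-layer neural networks. Preprint, 2025.

[14] M. Ledoux, M. Talagrand. Probability in Banach Spaces. Springer, 1991. (Source for Gaussian concentration, symmetrization and contraction.)

[15] M. Li, M. Soltanolkotabi, S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. AISTATS, 2020.

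[16] S. Liu, J. Niles-Weed, N. Razavian, C. Fernandez-Granda. Early-learning regularization prevents memorization of noisy labels. NeurIPS, 2020.

[17] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. Found. Comput. Math., 2020.

[18] X. Meng, D. Zou, Y. Cao. Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. arXiv:2310.01975.

[19] A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.

[20] A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.

[21] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. Ann. Statist., 2022.

[22] Y. Song, H. Ye. How large must a model be to grok? A competition between memorisation and generalisation timescales. arXiv:2605.09724.

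[23] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. Ann. Statist., 1998.

[24] Y. Xu, Q. Qian, H. Li, R. Jin. A theoretical analysis of learning with noisily labeled data. arXiv preprint, 2021.

[25] Z. Xu, Y. Wang, S. Frei, G. Vardi, W. Hu. Benign overfitting and grokking in ReLU networks for XOR cluster data. ICLR, 2024.

[26] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.
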